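\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Upper and lower bounds on the number of taps\\ needed to isolate a mode of a sparse signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Fourier algorithms begin by filtering a signal with $B$ modes until one mode carries $98\%$ of the energy. The standard constructions use on the order of $B$ taps or more, but Zou, Gilbert, Strauss and Daubechies reported experiments suggesting that the filter width can grow sublinearly in $B$. We ask how many taps the best filter needs. Our main result is that $o(B)$ taps suffice, for arbitrary frequencies and amplitudes, unless a positive fraction of the modes lies in a coset of a subgroup of order $O(B)$. In particular they suffice for every signal of prime length $N$ with $1\ll B\ll N$, in every dimension. The saving can be very small. For signals supported on $B$ consecutive frequencies we determine the worst case up to a constant factor: it is $B/\sqrt{\log B}$.
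\end{abstract}

\section{Introduction}

Let $S$ be a nonzero signal on $\Z_N$, with discrete Fourier transform $\hat S$. A frequency $\omega$ with $\hat S(\omega)\ne0$ is a \emph{mode} of $S$, and $|\hat S(\omega)|^2$ is its energy. The signal is $98\%$ \emph{pure} if one mode has at least $98\%$ of the total energy. A \emph{filter with $k$ taps} is a complex vector $H$ with at most $k$ nonzero entries, in arbitrary positions. One sample of $H*S$ costs $k$ samples of $S$.

The isolation step of a sparse Fourier algorithm looks for a filter that makes $H*S$ pure. If $S$ has $B$ modes and $N$ is prime, a randomly dilated and modulated box-car filter with $O(B)$ taps achieves this with constant probability \cite{GGIMS,ZGSD}. Zou, Gilbert, Strauss and Daubechies found that their implementation ran well with far shorter filters: five taps were enough for $B=64$. They suggested that the width depends sublinearly on the number of modes \cite[\S3.4]{ZGSD}. We ask whether such a law can hold for all signals, if the filter is chosen in the best possible way. Define
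\[
\tau(S)=\min\{k:\ H*S\text{ is nonzero and $98\%$ pure for some filter $H$ with $k$ taps}\}.
\]
The definition makes sense on any finite abelian group. Linear interpolation gives $\tau(S)\le B$. Is $\tau(S)=o(B)$?

Later algorithms also use at least linearly many taps; see for instance \cite{HIKP}. The closest upper bound we know is that of Kapralov, Velingker and Zandieh \cite[Lemma 1]{KVZ}. When $N$ is a power of two, they adapt an explicit filter to the spectrum and isolate some mode exactly with at most $B$ taps. Exact isolation cannot be sublinear for any $N$, since a nonzero sum of $k$ exponentials cannot vanish at $k$ consecutive frequencies. In the other direction, the restricted isometry property \cite{RV} gives $\tau(S)\ge B/(\log N)^{O(1)}$ for random modes of equal amplitude. This bound is empty when $N$ is very large compared with $B$. Lower bounds on $\tau$ are upper bounds on the leverage scores of sparse exponential sums. Those have been studied for fixed densities, such as the uniform, Gaussian and Laplace densities \cite{Erd,EMM,Zhang}. Our problem asks for the extremal density on $B$ points.

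Our main result is that only subgroups can force linearly many taps.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is a $K$ with the following property. Let $S$ be a signal on a finite abelian group, with at most $B$ modes and with $\tau(S)>\epsilon B$. Then at least $B/K$ of the modes lie in one coset of a subgroup of order at most $KB$.

In particular, if $N$ is prime and $K<B<N/K$, then $\tau(S)\le\epsilon B$ for every signal on $\Z_N$ with at most $B$ modes.
\end{theorem}

The second result shows that $o(B)$ cannot be replaced by $B^{1-c}$, or even by $B/\log B$, however large the prime $N$ is.

\begin{theorem}\label{thm:band}
There are absolute constants $c,C>0$ such that, for $B\ge2$ and $N\ge4B$,
\[
c\,\frac{B}{\sqrt{\log B}}\ \le\ \max_S\tau(S)\ \le\ C\,\frac{B}{\sqrt{\log B}},
\]
where $S$ ranges over the signals on $\Z_N$ whose modes lie among $B$ consecutive frequencies.
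\end{theorem}

These are statements about what filters can do. The filters in the upper bounds depend on $S$ and may have large coefficients, and we do not claim a faster algorithm. The lower bound applies to every way of choosing the filter.

\medskip\noindent\textbf{A Motivating Example.}
Let $N\ge 4B$, and let $S$ have the modes $0,\dots,B-1$ with equal amplitudes. Put $n=\lceil3\sqrt B\rceil$, and define $\theta$ on these modes by $\sin^2\theta=\sin(2\pi\omega/N)/\sin(2\pi B/N)\ge\omega/B$. The function $f=(\sin n\theta/(n\sin\theta))^2$ is a polynomial of degree $n-1$ in $\sin(2\pi\omega/N)$, so it is the response of a filter with $2n-1$ taps. It satisfies $f(0)=1$ and $|f(\omega)|\le1/(9\omega)$ for $\omega\ge1$. As $\pi^2/486<1/49$, we get $\tau(S)\le6\sqrt B+1$. The filter exploits the sharp edge of the spectrum. Tapering the amplitudes hides the edge, and Theorem~\ref{thm:band} measures how well it can be hidden.

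\medskip\noindent\textbf{Notation and Terminology.}
We write $\Gamma$ for the group of frequencies, and regard each time $t$ as a character of $\Gamma$. Let $\F_k$ be the set of linear combinations of at most $k$ characters. A filter with $k$ taps multiplies $\hat S$ by an element of $\F_k$, and every element arises in this way. The set $\F_k$ is translation invariant, and $\F_k\F_l\subset\F_{kl}$.

Only the weight $w=|\hat S|^2$ matters, so we write $\tau(w)$ for $\tau(S)$. We put $\Omega=\operatorname{supp}w$ and $\|f\|_w^2=\sum_\omega w(\omega)|f(\omega)|^2$. Note that $\tau(w)\le k\,\tau(w|f|^2)$ for $f\in\F_k$. The \emph{additive energy} $E(U)$ is the number of solutions of $a+b=c+d$ in $U$. Logarithms are natural, $e(u)=e^{2\pi iu}$, and $C$ denotes a constant whose value may change.

\medskip\noindent\textbf{Organization.}
Section~2 treats signals in a band and proves Theorem~\ref{thm:band}. Section~3 introduces the techniques for arbitrary spectra, proves Theorem~\ref{thm:main}, and discusses higher dimensions and composite lengths.

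\section{Test Case: Signals in a Band}

We begin with a random-sampling lemma that is used throughout. It also shows that the particular level $98\%$ affects only constants.

\begin{lemma}\label{lem:boost}
If $f\in\F_k$ and $w(\omega_0)|f(\omega_0)|^2>0$, then $\tau(w)\le50kR$, where
\[
R=\frac{\|f\|_w^2}{w(\omega_0)|f(\omega_0)|^2}.
\]
\end{lemma}

\begin{proof}
Take $l=\lceil49R\rceil\le50R$ independent uniform characters $t_j$, and let $g(\omega)=\frac1l\sum_jt_j(\omega-\omega_0)$. Then $g(\omega_0)=1$, and $\E|g(\omega)|^2=1/l$ for $\omega\neq\omega_0$. For some outcome, the filter $fg$ therefore leaves the other modes with at most $1/49$ of the energy of $\omega_0$.
\end{proof}

\subsection{Finding an Edge}

Polynomials of degree $n$ see only a certain part of the band. As $n$ runs through $\log B$ scales, the edge of this part must at some scale move by only $O(1/\log B)$. At that scale it behaves like a sharp edge.

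\begin{lemma}\label{lem:upper}
If $N\ge4B$ and $w$ is supported on $B$ consecutive frequencies of $\Z_N$, then $\tau(w)\le CB/\sqrt{\log B}$.
\end{lemma}

\begin{proof}
We may assume that $B$ is large, that the modes satisfy $|\omega|\le B/2$, and that there are more than $\sqrt B$ of them. Put $x=\sin(2\pi\omega/N)/\sin(\pi B/N)$. This maps the modes to $(1/B)$-separated points of $[-1,1]$. Let $\mu$ be the image of the measure $w$. A polynomial in $x$ of degree less than $m$ belongs to $\F_{2m}$.

For $m\le\sqrt B$, let $b_m$ be the maximum of $\int xp^2\,d\mu$ over real polynomials $p$ of degree less than $m$ with $\int p^2d\mu=1$. This is the largest node of the $m$-point Gauss quadrature for $\mu$. The $b_m$ are nondecreasing and lie in $[-1,1]$. Hence some power of four $n\in[B^{1/4},B^{1/2}/4]$ satisfies
\[
b_{4n}-b_n\le\delta:=C/\log B .
\]
Let $p$ attain $b_n$. Let $\sigma$ be the $4n$-point Gauss quadrature, a positive measure on $[-1,b_{4n}]$ that agrees with $\mu$ on polynomials of degree less than $8n$. On its support write $x=b_{4n}-1+\cos\theta$. Then
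\begin{equation}\label{eq:edge}
\int p^2\sin^2\theta\,d\sigma\le2\int p^2(1-\cos\theta)\,d\sigma\le2\delta .
\end{equation}

We localize further with the Jackson kernel $J(u)=(\sin(nu/2)/\sin(u/2))^4$. With integrals over $[-\pi,\pi]$, it satisfies $\int u^{2j}J^2\le Cn^{-2j}\int J^2$ for $j=1,2$. The function $g_\alpha=J(\theta-\alpha)+J(\theta+\alpha)$ is a polynomial in $x$ of degree less than $2n$. Put $x_\alpha=b_{4n}-1+\cos\alpha$. Since $J\ge0$ and $|\cos\theta-\cos(\theta+u)|\le|u\sin\theta|+u^2/2$,
\[
\int g_\alpha^2\,d\alpha\ge2\int J^2,\qquad
\int(x-x_\alpha)^2g_\alpha^2\,d\alpha\le C\Big(\frac{\sin^2\theta}{n^2}+\frac1{n^4}\Big)\int J^2 .
\]
Integrate both inequalities against $p^2d\sigma$, and use \eqref{eq:edge} and $n^{-2}\le\delta$. We find an $\alpha$ for which $q=pg_\alpha$ satisfies
\[
\int(x-x_\alpha)^2q^2\,d\sigma\le s^2\int q^2\,d\sigma,\qquad \int q^2d\sigma>0,\qquad s=C\sqrt\delta/n .
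\]
As $\deg q<3n$, we may replace $\sigma$ by $\mu$. By Chebyshev's inequality, three quarters of the mass of $q^2\mu$ lies on at most $4sB+1$ points. Lemma~\ref{lem:boost} gives
\[
\tau(w)\le Cn(sB+1)\le C\big(B\sqrt\delta+\sqrt B\big).\qedhere
\]
\end{proof}

\subsection{Hiding the Edge}

For the lower bound we need one weight that defeats all tap positions at once.

\begin{lemma}\label{lem:lower}
For large $B$ there is a nonzero weight $w$ on the integers $|\omega|<B/2$ such that every $f(\omega)=\sum_{j=1}^Tc_je^{i\lambda_j\omega}$ with real $\lambda_j$ satisfies
\begin{equation}\label{eq:lower}
\max_\omega w(\omega)|f(\omega)|^2\le C\,\frac{T\sqrt{\log B}}{B}\,\|f\|_w^2 .
\end{equation}
\end{lemma}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} prove Theorem~\ref{thm:band}, since bounded values of $B$ are covered by $\tau\ge1$.

We turn \eqref{eq:lower} into an interpolation problem, and solve it by putting logarithmic poles in the weight of a $\bar\partial$ estimate, as in \cite{BO}. We use H\"ormander's theorem in the following form \cite{Hor}, \cite[Ch.~VIII]{Dem}. On a plane domain, let $h_0\in C^2$ have $\Delta h_0>0$, and let $\psi-h_0$ be subharmonic. Whenever the right side below is finite, $\bar\partial u=v$ has a solution with
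\begin{equation}\label{eq:hor}
\int|u|^2e^{-\psi}\le C\int\frac{|v|^2}{\Delta h_0}\,e^{-\psi}.
\end{equation}
The same holds on the cylinder $\{s=\theta+iy:\theta\in\R/2\pi\Z\}$, by the substitution $z=e^{is}$, whose Jacobian only adds a harmonic function to $\psi$.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
\emph{The weight.} Let $Q\ge3$ and $A=Q\sqrt{\log Q}$. Define an even convex function $h(y)=h_0(y)+6A|y|+h_1(y)$, where $h_0,h_1$ are even $C^1$ functions with
\[
h_0''=\frac{Q^2}{1+Q^2y^2},\qquad h_1''=C_1\frac{Q^2}{A}\min\Big(Q,\frac1{|y|}\Big)\mathbf 1_{|y|\le1}.
\]
The absolute constant $C_1$ is chosen below. Define $w$ on $\Z$ by
\[
\frac1{w(\omega)}=\int_\R e^{-2\omega y-h(y)}\,dy ,
\]
with $w(\omega)=0$ if the integral diverges. Thus $w(\omega)>0$ exactly when $2|\omega|<h'(\infty)$, and
\[
h'(\infty)=\frac{\pi Q}2+6A+C_1\frac{Q^2}{A}(1+\log Q)\le C_2A .
\]
Taking $Q=B/(C_2\sqrt{\log B})$ puts the support of $w$ in $|\omega|<B/2$. It remains to prove \eqref{eq:lower} with the factor $CT/Q$. We may assume $T\le Q$.

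If $\Phi(s)=\sum_\omega\varphi(\omega)e^{i\omega s}$ is holomorphic on the cylinder, Parseval's identity gives $\int|\Phi|^2e^{-h}=2\pi\sum|\varphi|^2/w$. Fix $\omega_0$ with $w(\omega_0)>0$. We shall construct $\Phi$ with
\begin{equation}\label{eq:interp}
\Phi(\lambda_j)=e^{i\omega_0\lambda_j}\quad(1\le j\le T),\qquad\int|\Phi|^2e^{-h}\le\frac{CT}{Q\,w(\omega_0)} .
\end{equation}
Then $f(\omega_0)=\sum_\omega\varphi(\omega)f(\omega)$, and the Cauchy--Schwarz inequality completes the proof.

\emph{A radius for each tap.} With distances measured on the circle, let
\[
r(\theta)=\max_{\emptyset\ne I\subset\{1,\dots,T\}}\Big(\frac{|I|}Q-\frac12\max_{j\in I}|\theta-\lambda_j|\Big),\qquad r_j=r(\lambda_j).
\]
The function $r$ is $\frac12$-Lipschitz, and $1/Q\le r_j\le1$. We need two facts:
\begin{equation}\label{eq:radii}
\sum_{j:\ |\theta-\lambda_j|\le r_j}\frac1{r_j}\le3Q\quad\text{for all }\theta,\qquad
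\Big|\bigcup_j\{\theta:|\theta-\lambda_j|<2r_j\}\Big|\le\frac{12T}Q .
\end{equation}
For the first, let $I$ be the set of indices in the sum. Each $j\in I$ has $r_j/2\le r(\theta)\le3r_j/2$, so $|\theta-\lambda_j|\le2r(\theta)$. The definition of $r$ gives $|I|\le2Qr(\theta)$, and the bound follows. For the second, the union is contained in $\{r>0\}$. Each point of that set is the center of an open arc, of some radius $R\le2$, that contains at least $QR/2$ of the $\lambda_j$. Vitali's covering lemma gives the bound.

\emph{The poles.} Put $b_j=r_jQ/A\le r_j$. In the local coordinate $s-\lambda_j=\theta'+iy$, define
\[
\ell_j=\log\frac{|\theta'+iy|}{|\theta'+i(|y|+b_j)|}\le0,\qquad g_j=\zeta\big(|s-\lambda_j|/r_j\big)\,\ell_j .
\]
Here $\zeta$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Let $m$ be length measure on $\{y=0\}$. Then
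\[
\Delta\ell_j=2\pi\delta_{\lambda_j}-\frac{2b_j}{\theta'^2+b_j^2}\,m .
\]
On $r_j/2\le|s-\lambda_j|\le r_j$ we have $|\ell_j|\le2b_j/r_j$ and $|\nabla\ell_j|\le4b_j/r_j^2$. Hence, with an absolute constant $C_3$,
\[
\Delta g_j\ge-\frac2{b_j}\mathbf 1_{|\theta'|\le r_j}\,m-\frac{C_3b_j}{r_j^3}\mathbf 1_{|s-\lambda_j|\le r_j}.
\]
Where the last indicator is nonzero, $|y|\le1$ and $1/r_j\le\min(Q,1/|y|)$. Summing with \eqref{eq:radii}, and choosing $C_1=6C_3$, we obtain
\[
2\sum_j\Delta g_j\ge-12A\,m-h_1'' .
\]
So $\psi=h+2\sum_jg_j$ has $\psi-h_0$ subharmonic. Moreover $\psi\le h$, with equality outside the discs $|s-\lambda_j|\le r_j$, and $e^{-\psi}$ is not integrable near any $\lambda_j$.

\emph{The interpolant.} Let
\[
\chi(s)=\max_j\min\{1,(2-|s-\lambda_j|/r_j)_+\}.
\]
This Lipschitz function equals $1$ on the discs. At almost every point where $\nabla\chi\ne0$, we have $|\nabla\chi|=1/r_j$ for some $j$ with $|y|\le2r_j$, and so $|\nabla\chi|^2\le5h_0''$. By \eqref{eq:radii}, the set $\{\chi>0\}$ projects to a set of $\theta$ of measure at most $12T/Q$. Therefore
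\[
\int_{\{\chi>0\}}|e^{i\omega_0s}|^2e^{-h}\le\frac{12T}{Q\,w(\omega_0)} .
\]
Apply \eqref{eq:hor} with $v=e^{i\omega_0s}\bar\partial\chi$, noting that $\psi=h$ almost everywhere on $\{v\ne0\}$. We obtain $u$ with
\[
\int|u|^2e^{-h}\le\int|u|^2e^{-\psi}\le \frac{CT}{Q\,w(\omega_0)} .
\]
Near $\lambda_j$ the function $u$ is holomorphic, so it must vanish at $\lambda_j$. Thus $\Phi=\chi e^{i\omega_0s}-u$ satisfies \eqref{eq:interp}.
\end{proof}

\section{Analysis and Techniques for Arbitrary Modes}

\subsection{Outline of the Argument}

There are two separate reasons why fewer than $B$ taps can suffice. If the modes have little additive structure, there are so many essentially different taps that a second group of them can cancel the leakage of a first (Section~\ref{sec:unstr}). If the modes are dense in a progression, a suitable dilation gathers most of them into a few short arcs, and an edge effect appears (Section~\ref{sec:circle}).

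A general spectrum mixes unstructured modes with many unrelated progressions. We decompose it in Section~\ref{sec:cells}. In Section~\ref{sec:remove} we show that unrelated progressions can be filtered out at no cost, in the sense of Lemma~\ref{lem:boost}. Section~\ref{sec:total} assembles the proof.

\subsection{Isolate among Unstructured Modes}\label{sec:unstr}

The next lemma says that modes of small additive energy are almost free: only the weight of the remaining modes has to be paid for.

\begin{lemma}\label{lem:unstr}
There is an absolute constant $C_0$ such that, for all $M\ge1$ and $0<\kappa\le1$, the following holds with some $\eta=\eta(M,\kappa)>0$. Suppose that $|\Omega|\le B$, $B\ge1/\eta$, $w\le M$ and $w(\omega_0)=1$. Suppose that $U\subset\Omega$ satisfies
\[
E(U)\le\eta B^3,\qquad\sum_{\omega\in\Omega\setminus U}w(\omega)\le\kappa B .
\]
Then $\tau(w)\le C_0\kappa B$.
\end{lemma}

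\begin{proof}
Translate so that $\omega_0=0$. If $|U|\le\kappa B/M$, apply Lemma~\ref{lem:boost} with $f=1$. So assume $|U|>\kappa B/M$. Below, $o(\cdot)$ refers to $\eta\to0$ with $M,\kappa$ fixed. For $x\in\mathbb C^\Omega$ put $\check x(t)=\sum_\omega x(\omega)t(\omega)$, and let
\[
\mathcal K=\Big\{x:\ \sum_\Omega|x|^2/w\le1,\ \ \|\check x\|_\infty\le D\Big\},\qquad D=2M/\kappa .
\]

\emph{The set $\mathcal K$ is small on $U$.} Take independent standard complex Gaussians $g_\omega$, and put
\[
Z(t)=|U|^{-1/2}\sum_{\omega\in U}g_\omega\overline{t(\omega)},\qquad\phi(t)=|U|^{-1}\sum_{\omega\in U}t(\omega).
\]
The covariance of $Z(t)$ and $Z(t')$ is $c=\phi(t'/t)$. Fix an integer $q\ge1$, let $\Psi(z)=z|z|^{2q}/(q+1)!$, and put $Y=\Psi(Z)-Z$. By Wick's formula,
\[
\E\,\Psi(Z(t))\overline{Z(t')}=c,\qquad\E\,\Psi(Z(t))\overline{\Psi(Z(t'))}=c+O_q(|c|^3).
\]
Hence $|\E\,Y(t)\overline{Y(t')}|\le C_q|c|^3$. Write $\E_t$ for the average over all characters. Since $\E_t|\phi|^2=1/|U|$ and $\E_t|\phi|^4=E(U)/|U|^4$,
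\[
\E\sum_{\omega\in\Omega}\big|\E_tY(t)t(\omega)\big|^2\le C_qB\,\E_t|\phi|^3\le C_qB\Big(\frac{E(U)}{|U|^5}\Big)^{1/2}=o(1).
\]
For $x\in\mathcal K$ we have $\|x\|_2\le\sqrt M$ and
\[
|U|^{-1/2}\sum_Ux(\omega)g_\omega=\E_t\,\check x\,\Psi(Z)-\E_t\,\check x\,Y .
\]
The expected supremum over $\mathcal K$ of the modulus of this sum is therefore at most $D\,\E|\Psi(Z)|+o(1)$. By Cauchy--Schwarz,
\[
\E|\Psi(Z)|\le\frac{\sqrt{q!\,(q+1)!}}{(q+1)!}=\frac1{\sqrt{q+1}}.
\]
As $q$ is arbitrary, $\E\sup_{\mathcal K}|\sum_Ux(\omega)g_\omega|=o(\sqrt B)$. Sudakov's inequality \cite[Ch.~3]{LT} states that a $\beta$-separated set of cardinality $n$ has Gaussian width at least a constant times $\beta\sqrt{\log n}$. So $\mathcal K$ contains a $10^{-3}\sqrt\kappa$-net $\mathcal N$, for the seminorm of $\ell^2(U)$, with $\log|\mathcal N|=o(B)$.

\emph{The first group of taps.} Take $T=\lceil10^6\kappa B\rceil$ independent uniform characters $t_j$. Their leakage is $r=\frac1T\sum_jt_j-\mathbf 1_{\{0\}}$, and $\E|r(\omega)|^2\le1/T$ for each $\omega$. Also
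\[
\sum_\Omega xr=\frac1T\sum_j\check x(t_j)-\E_t\check x
\]
is, for $x\in\mathcal K$, a centered average of independent variables bounded by $D$. By Markov's inequality, Hoeffding's inequality and a union bound over $\mathcal N$, for small $\eta$ some outcome satisfies
\[
\|r\|_{\ell^2(\Omega)}\le2/\sqrt\kappa,\qquad\|r\mathbf 1_{\Omega\setminus U}\|_w\le0.002,\qquad\max_{x\in\mathcal N}\Big|\sum_\Omega xr\Big|\le0.002 .
\]
Approximating an arbitrary $x\in\mathcal K$ from $\mathcal N$ gives $|\sum xr|\le0.002+0.002+2\cdot0.002=0.008$.

\emph{The second group of taps.} Let $\gamma=\sqrt{\kappa/M}$. By the minimax theorem,
\[
\min_{\sum_t|c_t|\le\gamma}\Big\|r-\sum_tc_tt\Big\|_w=\max_{\sum|x|^2/w\le1}\Big(\Re\sum_\Omega xr-\gamma\|\check x\|_\infty\Big).
\]
Since $\|r\|_w\le2\sqrt{M/\kappa}=\gamma D$, the vectors $x\notin\mathcal K$ contribute negative values. So the minimum is at most $0.008$. We sparsify a minimizer by Maurey's method \cite{Pis}, sampling $T$ of its terms with probabilities proportional to $|c_t|$. The resulting unbiased estimate has expected squared error at most $\gamma^2MB/T\le10^{-6}$ in $\|\cdot\|_w$. Subtracting a good outcome from $\frac1T\sum t_j$ gives $f\in\F_{2T}$ with $\|f-\mathbf 1_{\{0\}}\|_w\le0.009$. This filter makes the signal $98\%$ pure.
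\end{proof}

\subsection{Detect a Gap on the Circle}\label{sec:circle}

The next lemma is a version of the edge effect that needs no actual edge. Its proof combines Simon's comparison of kernels with zeros \cite{Sim2} and the device of squaring a Cauchy integral, familiar from the study of reflectionless measures \cite{MPV}. The unit circle carries normalized Lebesgue measure.

\begin{lemma}\label{lem:circle}
Let $W\ge0$ be a nonzero integrable function on the unit circle, with orthonormal polynomials $\varphi_n$. Put $K_n=\sum_{j<n}|\varphi_j|^2$. If $\rho\in L^2$ and $WK_n\le n\rho$ almost everywhere for all $n$, then $\rho\ge1$ almost everywhere.
\end{lemma}

\begin{proof}
Along a subsequence, the probability densities $WK_n/n$ converge weakly in $L^2$ to a probability density $\nu\le\rho$. It vanishes outside $X=\{W>0\}$. Put $c_m=\int z^m\nu$. We show that $\nu=1$.

Let $\Pi$ be the projection of $L^2(W)$ onto the polynomials of degree less than $n$. We use two standard facts \cite[Chs.~1--2]{Sim1}. The zeros $z_1,\dots,z_n$ of $\varphi_n$ lie in the open disc and are the eigenvalues of $\Pi z\Pi$ on the range of $\Pi$. On the circle, the Christoffel--Darboux formula reads
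\[
K_n=|\varphi_n|^2D_n,\qquad D_n(z)=\sum_j\frac{1-|z_j|^2}{|z-z_j|^2},\qquad\int D_n=n .
\]

The contractions $(\Pi z\Pi)^m$ and $\Pi z^m\Pi$ agree on polynomials of degree less than $n-m$, so their traces differ by at most $2m$. Hence $\frac1n\sum_jz_j^m\to c_m$ along the subsequence. Expanding $\log|1-\bar z_jz|$, we get $\frac1n\log|\varphi_n|=a_n+u_n$, where $a_n$ is a constant and
\[
u_n\longrightarrow u=-\Re\sum_{m\ge1}\frac{\bar c_mz^m}{m}\quad\text{in }L^2 .
\]
On $X$ we have
\[
|\varphi_0|^2/D_n\le|\varphi_n|^2\le(n+1)\rho/W ,
\]
so $\frac1n\log|\varphi_n|\to0$ in measure on $X$. Thus $u$ is almost everywhere constant on $X$. As $(c_m)\in\ell^2$, the function $u$ is absolutely continuous. Its angular derivative $u'$ therefore vanishes almost everywhere on $X$.

Now $F=1+2\sum_{m\ge1}\bar c_mz^m$ belongs to the Hardy space $H^2$, with $\Re F=\nu$ and $\Im F=2u'$ on the circle. The product of these is zero almost everywhere. So $F^2\in H^1$ has real boundary values, and is constant. Hence $F=1$ and $\nu=1$.
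\end{proof}

\subsection{Locate the Progressions}\label{sec:cells}

Suppose that Theorem~\ref{thm:main} fails for some $\epsilon$. For each $n$ there is then a counterexample $(\Gamma_n,w_n,B_n)$ with $K=n$, normalized so that $\max w_n=1$. Considering the trivial subgroup shows that $B_n>n$.

We pass to an ultraproduct $(\Gamma,w,B)$ and keep it until the end of Section~\ref{sec:total}. We use internal sets, countable saturation, and Loeb measures with their Fubini theorem; see \cite{AFHL}. Here $O(\cdot)$ means bounded by a finite multiple. Characters are internal, the number of taps in $\F_k$ is finite, and bounded functions are replaced by their standard parts.

Let $\lambda$ be the Loeb measure defined by $\lambda(A)=|A\cap\Omega|/B$, so that $\lambda(\Gamma)\le1$. Put $\mu=w\lambda$ and $G=50/\epsilon$. Lemma~\ref{lem:boost} gives
\begin{equation}\label{eq:H}
w(\omega)|f(\omega)|^2\le Gk\int|f|^2d\mu\qquad(\omega\in\Omega,\ f\in\F_k).
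\end{equation}
Taking $f=1$ shows that $\mu\neq0$. By assumption, every coset of an internal subgroup of order $O(B)$ has $\lambda$-measure zero.

An internal \emph{coset progression} of finite rank $d$, and its dilates, are the sets
\[
P_m=\Gamma_0+\Big\{\sum_{i=1}^dn_iv_i:\ |n_i|\le mL_i\Big\},\qquad m=1,2,\dots,
\]
where $\Gamma_0$ is an internal subgroup and the $L_i$ are positive hyperintegers. Note that $|P_m|\le m^d|P_1|$. We call $\Lambda=\bigcup_mP_m$ a \emph{box group} if:
\begin{itemize}
\item $d\ge1$, $|P_1|=O(B)$, and all the $L_i$ are infinite;
\item each element of $\Lambda$ has only one representation $\gamma+\sum n_iv_i$ with $\gamma\in\Gamma_0$ and $n_i=O(L_i)$.
\end{itemize}
The standard parts of the $n_i/L_i$ then define a homomorphism $x:\Lambda\to\R^d$. A \emph{cell} is a coset of a box group that has positive $\lambda$-measure. A given box group has at most countably many cells.

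Counting points in boxes shows that, on a cell $y+\Lambda$, the map $\omega\mapsto x(\omega-y)$ sends $\lambda$ to a measure with a bounded integrable density on $\R^d$.

\begin{lemma}\label{lem:cell}
If $U\subset\Omega$ is internal and $E(U)/B^3$ is not infinitesimal, then some cell meets $U$ in positive measure.
\end{lemma}

\begin{proof}
The Balog--Szemer\'edi--Gowers theorem \cite[Ch.~2]{TV} gives $U'\subset U$ of positive measure with $|U'+U'|=O(|U'|)$. The Green--Ruzsa theorem \cite{GR} places any set of bounded doubling inside a translate of a coset progression of bounded rank and comparable size. So there is a coset progression $P_1$ of size $O(B)$, some translate of which meets $U$ in positive measure. Choose one of least rank $d$.

Our assumption on subgroups gives $d\ge1$. If some $L_i$ were finite, $P_1$ would be a finite union of translates of a progression of lower rank, contrary to minimality.

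Uniqueness of representations follows by the usual rank reduction. Suppose that $\sum n_iv_i\in\Gamma_0$, with $n\neq0$ and $|n_i|\le mL_i$. Let $n'$ be the primitive vector in the direction of $n$. The subgroup $\Gamma_0'$ generated by $\Gamma_0$ and $\sum n'_iv_i$ lies in $P_m$. Project $\Z^d$ and the box $\prod[-L_i,L_i]$ along $n'$. By the discrete John theorem \cite[Lemma 3.36]{TV}, the lattice points of the projected box lie in a symmetric progression of rank at most $d-1$, which in turn lies in a bounded dilate of the projected box. Each point of this progression lifts to an integer point in a bounded dilate of the original box. Together with $\Gamma_0'$, we obtain a coset progression of rank less than $d$ between $P_1$ and some $P_{m'}$. This again contradicts minimality.
\end{proof}

We next construct characters adapted to a box group $\Lambda$. Put $\psi_m(y)=|P_m\cap(P_m-y)|/|P_m|$. This function vanishes outside $\Lambda$, and is at least $1-dj/(2m)$ on $P_j$. For $\xi\in\R^d$, the normalized autocorrelation of $e(\xi\cdot x)\mathbf 1_{P_m}$ is positive definite and equals $1$ at the origin. Hence there is an internal random character $s$ with
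\begin{equation}\label{eq:random}
\E\,s(y)=\psi_m(y)e(\xi\cdot x(y))\quad(y\in\Lambda),\qquad\E\,s(y)=0\quad(y\notin\Lambda).
\end{equation}

\begin{lemma}\label{lem:char}
For every $\xi\in\R^d$ there is a character $t$ equal to $e(\xi\cdot x)$ on $\Lambda$. Given $y_0\notin\Lambda$, we may also require $t(y_0)\ne1$.
\end{lemma}

\begin{proof}
Take $s$ as in \eqref{eq:random}. The function $\sigma=s\,e(-\xi\cdot x)$ is multiplicative on $\Lambda$, and $\E|\sigma(y)-1|^2\le2d/m$ for $y\in P_2$. Averaging the inequality $|\sigma(y)-1|\le|\sigma(y+p)-1|+|\sigma(p)-1|$ over $p\in P_1$ gives
\[
\max_{P_1}|\sigma-1|\le\frac{2^{d+1}}{|P_2|}\sum_{P_2}|\sigma-1| .
\]
So this maximum tends to zero in probability as $m\to\infty$. Since $\E s(y_0)=0$, the event $\Re s(y_0)\le\frac12$ has probability at least $\frac13$. By saturation, some character has $\sigma=1$ on $P_1$ and $\Re s(y_0)\le\frac12$. Finally, $P_1$ generates $\Lambda$.
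\end{proof}

\subsection{Remove Unrelated Progressions}\label{sec:remove}

In \eqref{eq:H}, the price of a filter is its number of taps times the energy it lets through. The next lemma removes cells without raising this price on the rest of the spectrum.

\begin{lemma}\label{lem:remove}
Let $\nu$ be a measure with bounded density with respect to $\lambda$. Let $Z_i=y_i+\Lambda_i$ be countably many cells, and suppose that $\lambda(\omega_0+\Lambda_i)=0$ for all $i$. For each $\delta>0$ there are $k$ and $h\in\F_k$ with
\[
h(\omega_0)=1,\qquad k\int|h|^2d\nu<\nu\Big(\Omega\setminus\bigcup_iZ_i\Big)+\delta .
\]
\end{lemma}

\begin{proof}
First consider one cell $Z=y+\Lambda$. The hypothesis implies $y-\omega_0\notin\Lambda$. Take $k$ independent characters $s_j$ as in \eqref{eq:random}, with $\xi=0$. Put $a=\frac1k\sum_js_j$ and
\[
h(\omega)=a(\omega-\omega_0)-a(y-\omega_0)\,a(\omega-y).
\]
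Then $h\in\F_k$. At points outside $\Lambda$ we have $\E|a|^2=1/k$ and $\E|a|^4\le3/k^2$. Consequently
\[
\E|h(\omega_0)|^2\ge1-\frac2k,\qquad k\,\E|h(\omega)|^2\le\big(1+\sqrt{3/k}\big)^2\quad\text{for }\omega\notin Z\cup(\omega_0+\Lambda).
\]
For $\omega\in Z$, write
\[
h(\omega)=\frac1k\sum_js_j(y-\omega_0)\big(s_j(\omega-y)-1\big)+a(y-\omega_0)\big(1-a(\omega-y)\big).
\]
This gives $\E|h(\omega)|^2\le8(1-\psi_m(\omega-y))$, which tends to zero as $m\to\infty$. Choose $k$ large, and then $m$ large. By dominated convergence,
\[
\E\,k\int|h|^2d\nu<\big(\nu(\Omega\setminus Z)+\delta\big)\,\E|h(\omega_0)|^2 .
\]
Some outcome satisfies this inequality without the expectations, and we divide it by $h(\omega_0)$.

For $L$ cells we use induction. Apply the result for $Z_1,\dots,Z_{L-1}$ to the restriction of $\nu$ to $\Omega\setminus Z_L$, obtaining $h'\in\F_{k'}$. Then apply the one-cell result to $Z_L$ and the measure $k'|h'|^2\nu$, obtaining $h''$. With $\delta/2$ in each step, $h'h''$ has the required property. The countable case follows by continuity of $\nu$.
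\end{proof}

\subsection{The Total Scheme}\label{sec:total}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a countable family of cells whose union $V$ has the largest possible $\lambda$-measure. Enlarge the family so that it contains all cells of each box group that occurs in it. By Lemma~\ref{lem:cell}, $E(U)/B^3$ is infinitesimal for every internal $U\subset\Omega\setminus V$.

\smallskip\emph{Step 1: $\mu$ is carried by $V$.}
Otherwise some $\omega_0\in\Omega\setminus V$ has $a=w(\omega_0)>0$. It lies in no cell of the family, so $\lambda(\omega_0+\Lambda)=0$ for every box group $\Lambda$ in the family. Let $0<\delta<a$. Lemma~\ref{lem:remove}, applied to $\mu|_V$, gives $h\in\F_k$ with $h(\omega_0)=1$ and $k\int_V|h|^2d\mu<\delta$. By inner regularity, some internal $U\subset\Omega\setminus V$ has
\[
k\int_{\Omega\setminus U}|h|^2d\mu<\delta .
\]
For almost all indices $n$ of the ultraproduct, Lemma~\ref{lem:unstr} applies to the weight $w|h|^2$, normalized to equal $1$ at $\omega_0$, with $\kappa=\delta/(ka)$ and a fixed finite $M$. It gives
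\[
\epsilon B<\tau(w)\le k\,C_0\kappa B=C_0\delta B/a .
\]
This is false for small $\delta$.

\smallskip\emph{Step 2: reduction to one box group.}
By Step 1, some box group $\Lambda$ of the family has a cell of positive $\mu$-measure. Let $V_0$ be the union of the cells of $\Lambda$. We claim that, outside one null set of points $\omega\in V_0\cap\Omega$,
\begin{equation}\label{eq:H0}
w(\omega)|f(\omega)|^2\le Gk\int_{V_0}|f|^2d\mu\qquad\text{for all $k$ and all }f\in\F_k .
\end{equation}

Let $\Lambda'=\bigcup P'_j$ be another box group of the family. Suppose first that a cell of $\Lambda'$ meets $V_0$ in positive measure. Then some internal set $A$ of positive measure lies both in a translate of some $P_m$ and in a translate of some $P'_m$. For each $j$ we have $|P'_j+A|\le|P'_{j+m}|=O(|A|)$. By Ruzsa's covering lemma \cite[Ch.~2]{TV}, finitely many translates of $A-A\subset\Lambda$ cover $P'_j$. So every cell of $\Lambda'$ is covered by countably many cosets of $\Lambda$, and hence lies in $V_0$ up to a null set.

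Let $Z_1,Z_2,\dots$ be the cells of all the remaining groups $\Lambda'$. They meet $V_0$ in null sets, and $\mu$ is carried by $V_0\cup\bigcup Z_i$. Almost every $\omega\in V_0$ lies in no $Z_i$, and then $\lambda(\omega+\Lambda')=0$ for each of these groups. For such an $\omega$, apply Lemma~\ref{lem:remove} to $|f|^2\mu$ to get $h\in\F_l$, and apply \eqref{eq:H} to $fh$:
\[
w(\omega)|f(\omega)|^2\le Gkl\int|fh|^2d\mu\le Gk\Big(\int_{V_0}|f|^2d\mu+\delta\Big).
\]
Letting $\delta\to0$ proves \eqref{eq:H0}.

\smallskip\emph{Step 3: only finitely many cosets of $\Lambda$ have positive $\mu$-measure.}
List these cosets as $X_1,X_2,\dots$, and suppose that the list is infinite. Choose $L\ge1$ with $\sum_{i>L}\lambda(X_i)<1/(2G)$.

Let $\Lambda^\perp$ be the group of characters equal to $1$ on $\Lambda$. By Lemma~\ref{lem:char} with $\xi=0$, evaluation on $X_1,\dots,X_{2L}$ defines $2L$ distinct characters of $\Lambda^\perp$. Distinct characters are linearly independent. So there are $2L$ elements of $\Lambda^\perp$ whose matrix of values on these cosets is invertible.

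The functions in their span that vanish on $X_1,\dots,X_L$ form a space of dimension $L$, on which the norm of $L^2(\mu|_{V_0})$ is nondegenerate. Let $f_1,\dots,f_L$ be an orthonormal basis. At each point, $\sum|f_i|^2$ is the maximum of $|f|^2$ over unit vectors $f$ of this space. So \eqref{eq:H0} gives $w\sum_i|f_i|^2\le2LG$ almost everywhere on $V_0$. Integrating over $\bigcup_{i>L}X_i$ with respect to $\lambda$, we obtain
\[
L\le2LG\sum_{i>L}\lambda(X_i)<L,
\]
a contradiction.

\smallskip\emph{Step 4: projection to the circle.}
We are left with cosets $X_i=y_i+\Lambda$, $1\le i\le L$. Let $\rho_i\in L^1\cap L^\infty(\R^d)$ be the density of the image of $\lambda|_{X_i}$ under $\omega\mapsto x(\omega-y_i)$. We periodize in a generic direction, in the spirit of Benedicks \cite{Ben}. For every $b>0$,
\[
\int_{b<|\xi|<2b}\sum_{j\ge1}|\hat\rho_i(j\xi)|^2d\xi
=\int_{\R^d}|\hat\rho_i(\xi)|^2\sum_{|\xi|/2b<j<|\xi|/b}j^{-d}\,d\xi\le C\|\rho_i\|_2^2 .
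\]
Hence $\sum_{j\in\Z}|\hat\rho_i(j\xi)|^2<\infty$ for almost every $\xi$ and all $i$. Choose $R$ with $\sum_i\int_{|x|>R}\rho_i<1/(2G)$, and then choose such a $\xi$ with $|\xi|<1/(4LR)$. Let $t$ be the character given by Lemma~\ref{lem:char}.

Consider the image under $t$ of $\lambda$ restricted to $\bigcup X_i$. Its $j$th Fourier coefficient has modulus at most $\sum_i|\hat\rho_i(j\xi)|$, so it has a density $\rho\in L^2$ on the circle. All but less than $1/(2G)$ of its mass lies on $L$ arcs, of total measure at most $2LR|\xi|<\frac12$. Therefore $G\rho<1$ on a set of positive measure.

The image of $\mu|_{V_0}$ under $t$ has a nonzero density $W\le\rho$. A polynomial in $t$ of degree less than $n$ belongs to $\F_n$. In the notation of Lemma~\ref{lem:circle}, inequality \eqref{eq:H0} thus gives
\[
w(\omega)K_n(t(\omega))\le Gn\qquad\text{for almost every }\omega\in\textstyle\bigcup X_i .
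\]
Integrating over preimages of Borel sets yields $WK_n\le nG\rho$ almost everywhere. By Lemma~\ref{lem:circle}, $G\rho\ge1$ almost everywhere. This contradiction proves the first assertion of the theorem.

For prime $N$, the only subgroups of $\Z_N$ have orders $1$ and $N$. Neither can occur in the first assertion when $K<B<N/K$.
\end{proof}

\subsection{Higher Dimensions and Composite Lengths}

The constant $K$ does not depend on the group, so higher dimensions need no further argument.

\begin{corollary}
Let $K=K(\epsilon)$ be as in Theorem~\ref{thm:main}, and let $d\ge1$ be arbitrary.
\begin{enumerate}
\item If $N^d$ has no divisor in $[B/K,KB]$, then every signal on $\Z_N^d$ with at most $B$ modes has $\tau(S)\le\epsilon B$. This holds in particular if $N$ is prime and $K<B<N/K$.
\item If $m\le B$ divides $N^d$, then some signal on $\Z_N^d$ with at most $B$ modes has $\tau(S)\ge0.98\,m$.
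\end{enumerate}
\end{corollary}

\begin{proof}
The order of the subgroup in Theorem~\ref{thm:main} lies in $[B/K,KB]$ and divides $N^d$. This proves the first part. For the second, let $w$ be the indicator of a subgroup of order $m$. On this subgroup any two characters are equal or orthogonal. By Cauchy--Schwarz, $|f(\omega)|^2\le(k/m)\|f\|_w^2$ for $f\in\F_k$ and $\omega$ in the subgroup.
\end{proof}

When $N$ is a power of two, the $B$-tap filters of \cite{KVZ} are thus optimal up to a constant factor, even for approximate isolation. For prime $N$, approximate isolation is asymptotically cheaper.

\section{Conclusion}

The sublinear filter width suggested by the experiments of \cite{ZGSD} is attainable for every sparse signal of prime length, provided that the filter may be adapted to the signal. It is not attainable when the length has a divisor between a fixed fraction of $B$ and $B$. Even for prime lengths, the worst-case saving is at most a factor $O(\sqrt{\log B})$, and for signals in a band this is the true order. The compactness argument behind Theorem~\ref{thm:main} gives no explicit rate. We do not know whether $O(B/\sqrt{\log B})$ taps suffice for arbitrary modes when the prime $N$ is large compared with $B$.

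\end{document}
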